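# Fair Shares in 0/1 Max-Min Linear Programs: Local Algorithms with an Ackermannian Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-min LP protects only its worst-off party. We ask whether a local algorithm can give *every* party a good fraction of its own fair share, that is, of its benefit in the lexicographically max-min solution. The coefficients are 0 or 1, and each constraint has at most $\Delta$ variables. If a party may be served by two agents, the best ratio is exactly $\Delta$, twice the threshold for the max-min objective. If each party is served by one agent, as in classical max-min fair rate allocation, a local algorithm finds the fair shares exactly. Its horizon grows like Ackermann's function, and this is unavoidable even for a crude approximation. For $\Delta\ge64$, horizon $1$ suffices for the ratio $4\Delta/27+1$, horizon $\mathrm{Ack}(\Delta-21)$ does not suffice for the ratio $4\Delta/27-1$, and horizon $\mathrm{Ack}(\Delta+1)$ suffices for the ratio $1$. The lower bound holds already for fractional matchings in trees.

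## I. Introduction

Consider seven customers who send traffic over three links of unit capacity. Customers 4 and 6 use two links each, and the rates must satisfy

$$
\begin{aligned}
x_1+x_2+x_3+x_4&\le1,\\
x_4+x_5+x_6&\le1,\\
x_6+x_7&\le1.
\end{aligned}\tag{1}
$$

The largest rate that can be promised to everyone is $1/4$, so giving $1/4$ to everyone is optimal for the max-min objective. Customer 7 would hardly call this fair, since half of her link stays idle. The usual remedy is to maximise the smallest rate, then the second smallest, and so on. This gives

$$
x_1=x_2=x_3=x_4=\tfrac14,\qquad x_5=x_6=\tfrac38,\qquad x_7=\tfrac58 .
$$

We call these numbers the *fair shares*.

In a large network the distinction matters. One congested link fixes the max-min optimum, and an approximation guarantee then says little about any other part of the network. On the other hand, fair shares depend on one another through chains of links. If customer 1 leaves (1), the share of customer 6 *drops* to $1/3$, and that of customer 7 rises to $2/3$.

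In this work we ask how far a customer must look in order to claim approximately her fair share. For networks such as (1), the answer has three parts.

- One communication round gives a certain approximation ratio, linear in the number of customers per link.
- No primitive recursive number of rounds, as a function of the number of customers per link, does essentially better.
- Nevertheless, a number of rounds independent of the size of the network gives the exact solution.

### A. Fair Shares

We use the setting of Floréen, Hassinen, Kaski and Suomela [1]. An instance has finite sets $V$ of *agents*, $I$ of *resources* and $K$ of *parties*. Each resource $i$ and each party $k$ has a nonempty set of agents, $V_i$ and $V_k$. We write $I_v=\{i:v\in V_i\}$ and assume $I_v\neq\emptyset$. We also assume $|V_i|\le\Delta$ and $|V_k|\le\Delta_K$.

A vector $x\ge0$ is *feasible* if $\sum_{v\in V_i}x_v\le1$ for each $i\in I$. Resource $i$ is *saturated* if equality holds. The *benefit* of party $k$ is $\omega_k(x)=\sum_{v\in V_k}x_v$. The 0/1 max-min LP is to maximise $\min_k\omega_k(x)$.

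A feasible solution is *fair* if its list of benefits, sorted in nondecreasing order, is lexicographically largest. Fair solutions exist by compactness, and by convexity they all give party $k$ the same benefit $f_k$; see [7]. This is the *fair share* of $k$. An algorithm has *fairness ratio* $\alpha$ if its output is always feasible and satisfies

$$
\omega_k(x)\ge f_k/\alpha\qquad\text{for every }k\in K .
$$

An ordinary $\alpha$-approximation has $\min_k f_k$ in place of $f_k$.

In a *singleton instance* the parties are the sets $\{v\}$, $v\in V$, and we write $f_v$ for the fair share of $v$. This is the case $\Delta_K=1$, after discarding repeated parties and agents that serve nobody.

*Example 1.* Instance (1) is a singleton instance with $\Delta=4$. Any graph of maximum degree $\Delta$ gives another one, with the edges as agents and the vertices as resources. Its fair solution is the max-min fair fractional matching.

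### B. Local Algorithms

The sets $V_i$ and $V_k$ are the hyperedges of a communication hypergraph on $V$. The local input of an agent consists of its identifier and the hyperedges that contain it. An algorithm has *local horizon* $r$ if $x_v$ is determined by the local inputs within $r$ hops of $v$. It is *local* if $r$ does not depend on the size of the instance.

Our algorithms ignore the values of the identifiers and need no bound on $|I_v|$. Our lower bounds allow globally unique identifiers, and in them every agent belongs to at most two resources and two parties.

We write $g^{(t)}$ for the $t$-fold iterate of a function $g$. For positive integers $p$ and $t$, define

$$
A_1(t)=2t,\qquad A_{p+1}(t)=A_p^{(t)}(1),\qquad \mathrm{Ack}(p)=A_p(p).
$$

Each $A_p$ is increasing, and $A_{p+1}(t+1)=A_p(A_{p+1}(t))$. We have $A_p(t)\ge2t$ for all $p$, and $A_p(t)\ge2^t$ for $p\ge2$. The function $\mathrm{Ack}$ eventually exceeds every primitive recursive function.

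### C. Prior Work and Contributions

The local approximability of the max-min objective is known. The *safe algorithm* $x_v=\min_{i\in I_v}1/|V_i|$ has ratio $\Delta$ [2], [5]. For 0/1 coefficients and $\Delta_K=2$, the ratio was improved to $\Delta/2+\epsilon$ in [1]. For all $\Delta,\Delta_K\ge2$, the threshold is $\Delta(1-1/\Delta_K)$ [3], [4]. Our first result is that none of this improvement carries over to fair shares.

**Theorem 1.** *Let $\Delta\ge2$ and $\Delta_K\ge2$. The safe algorithm has fairness ratio $\Delta$, and no local algorithm has a smaller fairness ratio.*

This leaves singleton instances. They are trivial for the max-min objective, which the safe algorithm solves optimally. For fair shares they give our main result.

**Theorem 2.** *The following hold for singleton instances with $\Delta\ge4$.*

*(a) There is an algorithm with local horizon $1$ and fairness ratio $4\Delta/27+1$.*

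*(b) If $\Delta\ge64$, no algorithm with local horizon $\mathrm{Ack}(\Delta-21)$ has fairness ratio $4\Delta/27-1$. This holds even for fractional matchings in trees.*

*(c) There is an algorithm with local horizon $\mathrm{Ack}(\Delta+1)$ that computes the fair solution exactly.*

We have not optimised the additive constants. Parts (b) and (c) both come from the structure of the set of possible shares.

**Theorem 3.** *For each $\Delta\ge4$, at most $\mathrm{Ack}(\Delta+1)$ different numbers occur as fair shares in all singleton instances together. For $\Delta\ge64$, at least $\mathrm{Ack}(\Delta-21)$ numbers occur.*

Max-min fair rates have a long history in networking. The bottleneck criterion and the progressive filling procedure that we use are classical [6]. Charny, Clark and Jain [8] give a distributed protocol whose convergence time is linear in the number of distinct fair rates. With arbitrary capacities, that number can be as large as the number of agents, even on a path. The convergence bounds of [9], [10], and those for $\alpha$-fair packing in [11], also grow with the size of the instance. Theorem 3 removes this dependence for unit capacities. Afek, Mansour and Ostfeld [9] observed that fair rates can amplify a perturbation exponentially. Our lower bound uses such amplification, but has to build every number that it needs from unit capacities.

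A fair fractional matching is in particular maximal. The optimal horizon for maximal fractional matchings is $\Theta(\Delta)$ [12], [13], so asking for the fair one raises the horizon from linear to Ackermannian. Problems with enormous constant horizons can be obtained by encoding Turing machines [14]. We know of no earlier natural problem whose optimal horizon is finite for every $\Delta$ but has no primitive recursive bound.

The upper bound in Theorem 3 is a reduction to Dickson's lemma, for which Ackermannian bounds are well known [15], [16]. The lower bound resembles in spirit the fusible numbers [17], another simple arithmetic closure with very fast growth. The proof of Theorem 1 adds a gadget to the high-girth argument of [2], [3].

Section II proves Theorem 1. The rest of the paper concerns singleton instances. Sections III–V present the two algorithms and bound the number of shares from above. Section VI constructs Ackermann many shares, and Section VII realises them in trees. Section VIII finds two of these trees that look alike near the root, and magnifies the difference between them.

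## II. Parties of Size Two

The safe algorithm chooses $x_v\ge1/\Delta$, while every feasible solution has $x_v\le1$. Hence it has fairness ratio $\Delta$. For the lower bound, fix an algorithm with local horizon $r$ and fairness ratio $\alpha$.

### A. Wires

To attach an *open wire* to an agent $w_0$, add

- the agents $w_1,\dots,w_{2r+2}$;
- the resources $\{w_{j-1},w_j\}$ for $1\le j\le2r+2$;
- the parties $\{w_{2j-1},w_{2j}\}$ for $1\le j\le r+1$.

A *closed wire* has the additional party $\{w_{2r+1}\}$.

**Lemma 4.** *No party of a wire can have benefit above $1$. In an open wire, all parties can have benefit $1$ with $x_{w_0}=1$. In a closed wire, all parties can have benefit $1$ if and only if $x_{w_0}=0$.*

*Proof.* Each party is contained in a resource, which gives the first claim. In an open wire, assign $1$ to the even positions and $0$ to the odd positions. In a closed wire, use the opposite assignment. Conversely, benefit $1$ throughout a closed wire forces $x_{w_{2r+1}}=1$, then $x_{w_{2r}}=0$, and so on down to $x_{w_0}=0$. ∎

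### B. Two Instances

Let $G$ be a finite $\Delta$-regular graph of girth greater than $2r+4$; such graphs exist [18]. The first instance has an agent for each half-edge of $G$. The half-edges at a vertex form a resource, and the two halves of an edge form a party. Attach an open wire to every half-edge.

The benefits of the edges sum to at most the number of vertices. Thus the algorithm gives some edge $e$ a benefit of at most $2/\Delta$.

The vertices within distance $r+1$ of an endpoint of $e$ induce a tree. Build the second instance from this tree in the same way, keeping the identifiers. Then, on each edge other than $e$, close the wire of the half nearer to $e$. No local input within $r$ hops of the halves of $e$ has changed, so $e$ still receives at most $2/\Delta$.

In the second instance, each vertex has exactly one half-edge with an open wire. Assign $1$ to these half-edges and $0$ to the others. By Lemma 4, this extends to a feasible solution in which $e$ has benefit $2$ and every other party has benefit $1$.

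A fair solution therefore gives every party at least $1$. By Lemma 4, it assigns $0$ to all half-edges with closed wires, so every party other than $e$ has benefit exactly $1$. It follows that $f_e=2$, and hence $\alpha\ge\Delta$. This proves Theorem 1.

## III. Definitions

From now on all instances are singleton instances, and $\Delta\ge4$ is fixed.

**Definition 1.** Let $x$ be feasible. A resource $i\in I_v$ is a *bottleneck* of $v$ if it is saturated and $x_u\le x_v$ for all $u\in V_i$.

The following criterion is standard [6]; we include its short proof.

**Lemma 5.** *A feasible solution is fair if and only if every agent has a bottleneck.*

*Proof.* Suppose that $v$ has no bottleneck. Then each saturated resource of $v$ contains a value larger than $x_v$. Decrease all values larger than $x_v$ by a small $\epsilon$, and increase $x_v$ by $\epsilon$. The result is feasible and lexicographically better. Thus in the fair solution every agent has a bottleneck.

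Now suppose that two different feasible solutions $x$ and $y$ both have this property. Among the agents where they differ, choose $v$ with the least $\min\{x_v,y_v\}$, and say $x_v<y_v$. Let $i$ be a bottleneck of $v$ in $x$. Each $u\in V_i$ has $x_u\le x_v$, so $y_u\ge x_u$ by the choice of $v$. Then $y$ overloads $i$, a contradiction. ∎

**Definition 2.** A *witness* for a number $s$ is a list of at most $\Delta$ positive numbers with sum $1$ and largest entry $s$. Let $S$ be the smallest set with the following property: if $s$ has a witness in which all entries smaller than $s$ belong to $S$, then $s\in S$. Let $S_m$ consist of the numbers $s$ that have a witness with all entries in $S$ and with at least $m$ copies of $s$.

Thus $S=S_1\supseteq S_2\supseteq\cdots$, and $1/m\in S_m$ for $1\le m\le\Delta$.

**Corollary 6.** *Every fair share belongs to $S$.*

*Proof.* The shares in a bottleneck of $v$ form a witness for $f_v$. Use induction over the shares of the instance in increasing order. ∎

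*Example 2.* For $\Delta=4$,

$$
S=\{\tfrac14,\tfrac13,\tfrac38,\tfrac5{12},\tfrac12,\tfrac7{12},\tfrac58,\tfrac23,\tfrac34,1\}.
$$

The second link of (1) carries the witness $(\frac14,\frac38,\frac38)$, so $\frac38\in S_2$.

## IV. Local Algorithms

### A. Horizon One

Each agent $v$ computes

$$
d_v=\max_{i\in I_v}|V_i|,\qquad
h_v=\min_{i\in I_v}\Bigl(1-\sum_{u\in V_i\setminus\{v\}}\frac1{d_u}\Bigr),
$$

and outputs $x_v=h_v/(4\Delta/27+1)$. This needs only the local inputs of $v$ and its neighbours.

**Lemma 7.** *Every agent satisfies $1/d_v\le f_v\le h_v$.*

*Proof.* In a bottleneck of $v$, the share $f_v$ is the largest of at most $d_v$ numbers with sum $1$. This gives the first inequality. The second follows from the first and the feasibility of $f$. ∎

**Lemma 8.** *Every resource $i$ satisfies $\sum_{v\in V_i}h_v\le4\Delta/27+1$.*

*Proof.* Let $\lambda=\sum_{v\in V_i}1/d_v$. By Lemma 7, $\lambda\le1$. Fix $v\in V_i$. Resource $i$ gives $h_v\le1/d_v+1-\lambda$, and a largest resource of $v$ gives

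$$
h_v\le1-\frac{d_v-1}{\Delta}\le\frac1{d_v}+1-\frac{d_v}{\Delta}.
$$

Put $\mu=\max\{\lambda,d_v/\Delta\}\le1$. Since $\mu^2\ge\lambda d_v/\Delta$ and $\mu^2(1-\mu)\le4/27$, we obtain

$$
h_v-\frac1{d_v}\le1-\mu\le\frac4{27\mu^2}\le\frac{4\Delta}{27}\cdot\frac1{\lambda d_v}.
$$

Summing over $v\in V_i$ gives $\sum_v h_v\le\lambda+4\Delta/27$. ∎

Lemma 8 shows that the output is feasible, and Lemma 7 gives the fairness ratio. This proves Theorem 2(a).

### B. Exact Solution

Assume for now that $S$ is finite, say $S=\{s_1<\dots<s_N\}$. The list depends only on $\Delta$, and it can be computed in advance by applying Definition 2 until no new number appears.

The algorithm is progressive filling along this list. In round $t=1,\dots,N$, each agent that has not stopped sets $x_v=s_t$. All agents then send their values to their neighbours. An agent stops changing its value as soon as one of its resources is saturated.

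**Lemma 9.** *This algorithm computes the fair solution, and its local horizon is $|S|$.*

*Proof.* We show by induction that the values sent in round $t$ are $\min\{f_v,s_t\}$, and that exactly the agents with $f_v\le s_t$ have stopped by the end of that round.

An agent that is still running in round $t$ has $f_v\ge s_t$, by the induction hypothesis and Corollary 6. So the values are as claimed. If $f_v=s_t$, all agents in a bottleneck of $v$ have reached their fair shares. That resource is saturated, and $v$ stops. If $f_v>s_t$, each resource of $v$ has a strictly smaller load than under $f$, and $v$ continues. ∎

## V. Bounding the Number of Shares

Call a sequence of vectors $w_1,\dots,w_N$ *bad* if $w_t\in\{0,\dots,t\}^{\Delta-1}$ for all $t$ and, whenever $t<t'$, the vector $w_{t'}$ is strictly smaller than $w_t$ in some coordinate.

**Lemma 10.** *If $S$ has at least $N$ elements, there is a bad sequence of length at least $N$.*

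*Proof.* By the inductive definition of $S$, any $N$ elements lie in a finite set $\{s_1<\dots<s_{N'}\}\subseteq S$ in which every element has a witness with entries from the same set. Put $s_0=0$. Take such a witness for $s_t$, delete one copy of $s_t$, and pad with zeros to length $\Delta-1$. Let $w_t$ list the indices of the entries.

Suppose that $t<t'$ and $w_t\le w_{t'}$ in every coordinate. Since $s_t<s_{t'}$, the witness for $s_{t'}$ has a larger sum than the witness for $s_t$. But both sums are $1$. ∎

The next lemma is a quantitative form of Dickson's lemma. The argument is a version of the usual decomposition by fixed coordinates [15], [16], and we give it to obtain an explicit index.

**Lemma 11.** *A bad sequence has length at most $\mathrm{Ack}(\Delta+1)$.*

*Proof.* Define $g_0(t)=t+1$ and $g_{d+1}(t)=g_d^{(\Delta t)}(t+1)$. These functions are increasing, and $t<g_d(t)\le g_{d+1}(t)$.

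A *$d$-flat* is a subset of $\mathbb Z_{\ge0}^{\Delta-1}$ obtained by fixing all but $d$ coordinates. Before step $t$ we hold a list of flats that covers $w_t,\dots,w_N$. Initially the list consists of the whole space.

In step $t$, choose a flat that contains $w_t$, and let $d$ be its dimension. Any later vector in this flat is smaller than $w_t$ in a free coordinate. We can therefore replace the flat by at most $\Delta t$ flats of dimension $d-1$, or delete it if $d=0$.

Define $\Phi_t$ from the list held before step $t$: start with the number $t$, and apply $g_j$ once for each $j$-flat, in order of increasing $j$. We claim that $\Phi_{t+1}\le\Phi_t$.

If $d=0$, equality holds. Otherwise, let $G$ be the composition of the functions for the $p$ flats of dimension less than $d$ held before the step. Then $G(t)\ge t+p$ and $G\le g_{d-1}^{(p)}$, so

$$
g_{d-1}^{(\Delta t)}(G(t+1))\le g_{d-1}^{(\Delta t+p)}(t+1)\le g_{d-1}^{(\Delta G(t))}(G(t)+1)=g_d(G(t)).
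$$

The functions that remain to be applied are the same for $\Phi_{t+1}$ and $\Phi_t$, and the claim follows. Hence

$$
N+1\le\Phi_{N+1}\le\Phi_1=g_{\Delta-1}(1).
$$

Finally, we show by induction on $d$ that $2\Delta\,g_d(t)\le A_{d+1}(2\Delta t)$ for all $t\ge1$. This is clear for $d=0$. Since $\Delta t\ge4$, we have $2\Delta(t+1)\le2^{\Delta t}\le A_{d+1}^{(\Delta t)}(1)$. Applying the induction hypothesis $\Delta t$ times gives

$$
2\Delta\,g_{d+1}(t)\le A_{d+1}^{(\Delta t)}\bigl(2\Delta(t+1)\bigr)\le A_{d+1}^{(2\Delta t)}(1)=A_{d+2}(2\Delta t).
$$

Thus $N\le A_\Delta(2\Delta)\le A_\Delta(A_{\Delta+1}(\Delta))=\mathrm{Ack}(\Delta+1)$. ∎

**Corollary 12.** *We have $|S|\le\mathrm{Ack}(\Delta+1)$.*

*Proof.* Combine Lemmata 10 and 11. ∎

With Corollary 6 and Lemma 9, this proves the upper bound of Theorem 3 and Theorem 2(c).

## VI. Generating Many Shares

### A. Reflection

The construction uses a single rule.

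**Lemma 13.** *Let $z\in S_n$, and let $y_1,\dots,y_j\in S$ be at most $z$, with repetitions allowed. If $m\ge1$ and $j+m\le n$, then*

$$
z+\frac1m\sum_{l=1}^j(z-y_l)\in S_m .
$$

*Proof.* Call this number $s$, and note that $s\ge z$. Take a witness showing that $z\in S_n$. Replace $j+m$ copies of $z$ by $y_1,\dots,y_j$ and $m$ copies of $s$. The length and the sum are unchanged, and the largest entry is $s$. ∎

We say that $y_1,\dots,y_j$ are *reflected at $z$ with multiplicity $m$*. The rule commutes with increasing affine maps, so we may apply it in shifted and rescaled coordinates.

### B. Ladders

**Definition 3.** A *ladder of rank $n$* is an arithmetic progression $z_0<z_1<\dots<z_L$ contained in $S_n$. Its *cell* $j$ is the interval $[z_{j-1},z_j]$. The *$N$-grid* of a cell consists of $N+1$ equally spaced points, including both endpoints. A cell is *$N$-full* if its $N$-grid is contained in $S$.

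Every cell is $1$-full.

**Lemma 14.** *Suppose that cell $j<L$ of a ladder of rank $n$ is $N$-full, and let $1\le m\le n/2$. Then the $mN$-grid of cell $j+1$ is contained in $S_m$.*

*Proof.* Choose coordinates in which cell $j$ is $[-1,0]$. The sums of $m$ points of its $N$-grid are all the multiples of $1/N$ in $[-m,0]$. Reflect such $m$ points at $0$ with multiplicity $m$. ∎

The main step turns the grid of one cell into a whole ladder of the next lower rank. The fineness of the grid then becomes a number of iterations.

**Lemma 15.** *Let $n\ge4$. Suppose that cell $j$ of a ladder of rank $n$ is $N$-full, and $j+10\le L$. Then cell $j+10$ is $N'$-full for some $N'\ge A_{n-3}(N)$.*

*Proof.* We use induction on $n$. For $n=4$, apply Lemma 14 ten times with $m=2$.

Assume the claim for rank $n$, and consider a ladder of rank $n+1$. Apply Lemma 14 four times with $m=\lfloor(n+1)/2\rfloor$. Then cell $j+4$ is $M$-full, where $M=m^4N$. Since $m\ge2$ and $m\ge n/2$,

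$$
M\ge10N+1\qquad\text{and}\qquad M\ge n .
$$

Choose coordinates in which cell $j+4$ is $[-1,0]$. The points $0$ and $1$ then belong to $S_{n+1}$, and cell $j+10$ is $[5,6]$. The set

$$
Y_1=[-1,0]\cap\tfrac1M\mathbb Z
$$

is contained in $S$.

Reflect each point of $Y_1$ separately at $0$ with multiplicity $n$. With $\eta=1/(nM)$, we obtain

$$
Y_2=[0,1/n]\cap\eta\mathbb Z\subseteq S_n .
$$

This is a ladder of rank $n$ with $M$ cells. Start from its first cell, which is $1$-full, and apply the induction hypothesis $N$ times. Its cell $10N+1$ is then $Q$-full for some

$$
Q\ge A_{n-3}^{(N)}(1)=A_{n-2}(N).
$$

In other words, with $c=10N\eta$, we have

$$
Y_3=[c,c+\eta]\cap\tfrac\eta Q\mathbb Z\subseteq S\cap[0,1/n].
$$

It remains to spread this fine grid over a whole cell of the original ladder. The sumset $Y_2+Y_3$ contains all multiples of $\eta/Q$ in $[c,c+1/n]$. The sumset $Y_1+Y_1$ consists of all multiples of $1/M$ in $[-2,0]$. The number $1/M$ is a multiple of $\eta/Q$ and is at most $1/n$. Hence $Y_1+Y_1+Y_2+Y_3$ contains all multiples of $\eta/Q$ in $[c-2,c]$, and in particular those in $[-1,0]$.

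Reflect four points $y_1,y_2\in Y_1$, $y_3\in Y_2$ and $y_4\in Y_3$ at $1$ with multiplicity $1$. This is allowed because $5\le n+1$. The result is

$$
5-(y_1+y_2+y_3+y_4)\in S .
$$

Thus $S$ contains all multiples of $\eta/Q$ in $[5,6]$. Cell $j+10$ is therefore $nMQ$-full, and $nMQ\ge A_{n-2}(N)$. ∎

### C. The Initial Ladder

For the rest of the paper, let $\Delta\ge64$ and put

$$
n=\Delta-18,\qquad m=\lfloor n/2\rfloor,\qquad r=\mathrm{Ack}(\Delta-21).
$$

Then $n\ge46$ and $m\ge23$. Define

$$
\sigma=\frac1n\Bigl(\frac1{\Delta-3}-\frac1\Delta\Bigr)=\frac3{n\Delta(\Delta-3)},
\qquad z_j=\frac1{\Delta-3}+j\sigma\quad(0\le j\le15).
$$

**Corollary 16.** *The points $z_0,\dots,z_{15}$ form a ladder of rank $n$. For some $N\ge2^{2^{2^r}}$, the $mN$-grid $\Gamma$ of $[z_{13},z_{14}]$ is contained in $S_m$.*

*Proof.* We have $z_0\in S_{\Delta-3}=S_{n+15}$. Reflecting $j$ copies of $1/\Delta$ at $z_0$ with multiplicity $n$ gives $z_j\in S_n$.

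By Lemma 14, cell $3$ is $m^2$-full, and $m^2\ge n$. Put $p=n-3=\Delta-21$. By Lemma 15, cell $13$ is $N$-full for some $N\ge A_p(p+3)$. Since $A_p(t+1)=A_{p-1}(A_p(t))\ge2^{A_p(t)}$ and $A_p(p)=r$, we get $N\ge2^{2^{2^r}}$. A final application of Lemma 14 gives $\Gamma\subseteq S_m$. ∎

## VII. Presentation as Trees

In this section and the next, a *tree* is a finite rooted tree in which each node has at most $\Delta-1$ children. We view a tree as an instance. Its nodes are the agents, and each node forms one resource together with its children.

**Definition 4.** Let $T_1,\dots,T_j$ be the subtrees rooted at the children of the root of $T$. The *offer* $o(T)$ is the unique solution $t\in(0,1]$ of

$$
t+\sum_{l=1}^j\min\{t,o(T_l)\}=1. \tag{2}
$$

In particular, a single node has offer $1$.

**Lemma 17.** *Let $0\le s\le o(T)$. There is a feasible solution on $T$ in which the root has value $s$ and every other agent has a bottleneck. If $s=o(T)$, the root also has a bottleneck.*

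*Proof.* We use induction on the height. Let $\varphi(t)=s+\sum_l\min\{t,o(T_l)\}$, so that $\varphi(o(T))\le1$. Let $t$ be the least number in $[o(T),1]$ with $\varphi(t)=1$, or let $t=1$ if there is none. Give child $l$ the value $\min\{t,o(T_l)\}$, and extend to $T_l$ by induction. The resource of the root has load $\varphi(t)\le1$.

A child with $o(T_l)\le t$ has a bottleneck within $T_l$. If $o(T_l)>t$, then $t<1$, so the resource of the root is saturated. The child has the largest value $t\ge s$ in this resource, which is therefore its bottleneck.

If $s=o(T)$, then $t=s$ and $\varphi(t)=1$. The same resource is then a bottleneck of the root. ∎

**Lemma 18.** *Every $s\in S$ is the offer of a tree.*

*Proof.* We follow the inductive definition of $S$. Let the witness for $s$ consist of $q$ copies of $s$ and smaller numbers $y_1,\dots,y_j$. Below a new root, attach trees with offers $y_1,\dots,y_j$, together with $q-1$ single nodes. The root has at most $\Delta-1$ children, and $t=s$ solves (2). ∎

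By Lemmata 5 and 17, $o(T)$ is the fair share of the root of $T$. Hence every element of $S$ occurs as a fair share. Corollary 16 gives $|S|\ge r$, which completes the proof of Theorem 3.

## VIII. Inapproximability

### A. Amplification

**Definition 5.** Two trees are *similar* if their truncations at depth $r+1$ are isomorphic as rooted trees. An interval $[a,b]$ with $a<b$ is *ambiguous* if there are similar trees $T^-$ and $T^+$ with $o(T^-)\le a$ and $o(T^+)\ge b$.

A nondegenerate closed subinterval of an ambiguous interval is ambiguous.

**Lemma 19.** *If $[a,b]$ is ambiguous and $b\in S_q$ with $q\ge2$, then $[b,\,b+(q-1)(b-a)]$ is ambiguous.*

*Proof.* Take a witness showing that $b\in S_q$, and remove $q$ copies of $b$. The remaining entries $y_1,\dots,y_j$ belong to $S$, are at most $b$, and have sum $1-qb$. By Lemma 18, we can fix trees with these offers.

For a tree $T$, form $F(T)$ by attaching the fixed trees and $q-1$ copies of $T$ below a new root. The root has at most $\Delta-1$ children. For $t\ge b$, equation (2) for $F(T)$ reads

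$$
t+(q-1)\min\{t,o(T)\}=qb .
$$

Hence $o(F(T^+))=b$ and

$$
o(F(T^-))=b+(q-1)\bigl(b-o(T^-)\bigr)\ge b+(q-1)(b-a).
$$

The trees $F(T^+)$ and $F(T^-)$ are similar. ∎

**Lemma 20.** *The interval $[z_{14},z_{15}]$ is ambiguous.*

*Proof.* Each truncation at depth $r+1$ embeds in the complete $(\Delta-1)$-ary tree of that depth, which has at most $\Delta^{r+1}$ nodes. Since $r\ge\Delta\ge64$, we have

$$
\Delta^{r+1}\le2^{r(r+1)}\le2^{2^r}.
$$

So there are at most $2^{2^{2^r}}\le N$ similarity classes, with $N$ as in Corollary 16.

The lower half of $[z_{13},z_{14}]$ contains more than $N$ points of $\Gamma$. By Lemma 18, two of them, $a_0<a_1$, are offers of similar trees. Thus $[a_0,a_1]$ is ambiguous.

Put $\delta=a_1-a_0$ and $a_j=a_0+(2^j-1)\delta$. Let $J\ge1$ be the largest index with $a_J\le z_{14}$. The points $a_0,\dots,a_J$ belong to $\Gamma\subseteq S_m\subseteq S_3$. Repeated use of Lemma 19 with $q=3$ shows that $[a_{J-1},a_J]$ is ambiguous. Its length is

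$$
2^{J-1}\delta>\frac{a_{J+1}-a_0}4>\frac\sigma8 .
$$

Apply Lemma 19 to this interval with $q=m\ge23$. We obtain an ambiguous interval that starts at $a_J\in[z_{13},z_{14}]$ and has length greater than $2\sigma$. It contains $[z_{14},z_{15}]$. ∎

Three more applications of Lemma 19 turn this small gap into a gap of constant size. Let $D=\Delta-5$ and $d=\lceil2D/3\rceil$.

**Lemma 21.** *There are similar trees $T^-$ and $T^+$ with $o(T^-)\le1/d$ and $o(T^+)>1/3$.*

*Proof.* By Lemma 20 and Lemma 19 with $q=n$, the interval $[z_{15},\,z_{15}+(n-1)\sigma]$ is ambiguous. Since $n\ge45$, its left endpoint satisfies

$$
z_{15}=\frac1{\Delta-3}+\frac{45}{n\Delta(\Delta-3)}\le\frac1{\Delta-3}+\frac1{(\Delta-4)(\Delta-3)}=\frac1{D+1}.
$$

Since $3(\Delta-5)\ge2\Delta$, its right endpoint is at least

$$
z_0+n\sigma=\frac1{\Delta-3}+\frac3{\Delta(\Delta-3)}\ge\frac1{\Delta-3}+\frac2{(\Delta-5)(\Delta-3)}=\frac1D .
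$$

Hence $[1/(D+1),\,1/D]$ is ambiguous.

As $1/D\in S_D$, Lemma 19 with $q=D$ shows that $[1/D,\,2/(D+1)]$ is ambiguous. We have $(D+1)/2\le d<D$, so the subinterval $[1/D,\,1/d]$ is ambiguous.

As $1/d\in S_d$, Lemma 19 with $q=d$ shows that $[1/d,\,1-(d-1)/D]$ is ambiguous. Its right endpoint exceeds $1/3$, because $d-1<2D/3$. ∎

### B. One Shared Resource

**Corollary 22.** *If an algorithm has local horizon $r$ and fairness ratio $\alpha$, then $\alpha>4(\Delta-5)/27$.*

*Proof.* Take $T^-$ and $T^+$ from Lemma 21, and let $q=\lceil2d/3\rceil\le\Delta$. We construct $q$ instances. Each has a central resource $\{v_1,\dots,v_q\}$. In instance $j$, the agent $v_j$ is the root of a copy of $T^+$, and every other $v_l$ is the root of a copy of $T^-$.

Every agent belongs to exactly two resources. Taking the resources as vertices and the agents as edges gives a connected acyclic graph of maximum degree at most $\Delta$. These are therefore instances of fractional matching in trees.

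We first determine the fair share of $v_j$ in instance $j$. Give every other root the value $o(T^-)$, and give $v_j$ the value

$$
s=\min\{o(T^+),\ 1-(q-1)\,o(T^-)\}.
$$

Since $(q-1)/d<2/3$, we have $s>1/3\ge o(T^-)$. Extend these values to the trees by Lemma 17. The solution is feasible, and every agent other than $v_j$ has a bottleneck.

If $s=o(T^+)$, then $v_j$ has a bottleneck in its own tree. Otherwise the central resource is saturated and is a bottleneck of $v_j$. By Lemma 5 the solution is fair, so $f_{v_j}=s>1/3$.

The trees $T^-$ and $T^+$ are similar. We can therefore choose the identifiers so that the agents of depth at most $r$ have the same local inputs in all $q$ instances. The algorithm then outputs the same values $x_{v_1},\dots,x_{v_q}$ in all of them. Instance $j$ forces $x_{v_j}>1/(3\alpha)$, and the central resource forces $\sum_jx_{v_j}\le1$. Consequently

$$
\alpha>\frac q3\ge\frac{2d}9\ge\frac{4D}{27}=\frac{4(\Delta-5)}{27}.
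$$

∎

Since $4(\Delta-5)/27>4\Delta/27-1$, this proves Theorem 2(b).
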